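\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\row}{\mathrm{row}}
\newcommand{\blk}{\mathrm{blk}}
\newcommand{\env}{\mathrm{env}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\protocol}[4]{\begin{figure}[htbp]\centering
\fbox{\begin{minipage}{0.92\textwidth}\begin{center}{\bf Protocol} {\sc #1}\end{center}
\small #4\end{minipage}}\caption{#2}\label{#3}\end{figure}}

\begin{document}
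\title{Full Security in Two Rounds of the Shuffle Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the shuffle model, parties communicate through a channel that publishes their messages and hides who sent them. Beimel, Haitner, Nissim, and Stemmer [TCC 2020] proved that two rounds suffice in this model for computing any finite functionality with statistical security, provided that a majority of the parties is honest and that the others follow the protocol.

We remove the second condition. Every finite functionality has a two-round protocol that is statistically secure, with guaranteed output delivery, against any malicious minority. The protocol needs no setup, uses the shuffle once, and is polynomial in the number of parties and in the formula size of the functionality. Its main ingredient is a verifiable secret sharing scheme with one round of sharing and one round of reconstruction.

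Together with its anonymous messages, each party in our protocol posts one message under its own name, as semi-honest parties can always do. We show that this is necessary: without the named message, two rounds give fairness for every functionality, but cannot in general guarantee output delivery. We also show that the bound the model places on the number of messages per party is necessary, for any number of rounds.
\end{abstract}

\noindent{\bf Keywords:} Shuffle model, Secure multiparty computation, Guaranteed output delivery

\section{Introduction}

A shuffle receives messages from $n$ parties and publishes them in random order. Ishai, Kushilevitz, Ostrovsky, and Sahai~\cite{IKOS06} studied such anonymous communication as a basis for cryptography, and it later became a standard model for distributed differential privacy~\cite{Bittau17,Cheu19}. Beimel, Haitner, Nissim, and Stemmer~\cite{BHNS20} determined the round complexity of general secure computation in this model for a semi-honest minority. They emulated a private channel in one round and ran the protocol of Applebaum, Brakerski, and Tsabary~\cite{ABT18} over the emulated channels, obtaining a two-round protocol for every finite functionality.

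Anonymity also protects a party that cheats. Such a party can jam the emulated channel between two honest parties without being identified. Moreover, repairing the channels would not give a two-round protocol with guaranteed output delivery by known methods. In the standard model of private channels and broadcast, no such protocol exists even for two corrupt parties~\cite{GIKR02}, and statistical security with an honest majority takes exactly four rounds~\cite{AKP23}.

\subsection{Our results}

We show that in the shuffle model a malicious minority costs no additional round.

\medskip\noindent{\bf Two-round secure computation with malicious parties.}
Call a round \emph{mixed} if each party sends, along with its $\ell$ anonymous messages, one message that is published under its name. In Section~\ref{sec:mpc} we prove the following.

\begin{theorem}\label{thm:main}
Let $f$ be a finite, possibly randomized, $n$-party functionality of formula size $s$, and let $\gamma>0$. There is a protocol with one mixed round followed by one public round that computes $f$ with $\gamma$-full security against any $t<n/2$ malicious parties. It uses no setup, and its communication and computation are $\poly(n,s,\log(1/\gamma))$.
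\end{theorem}

Full security means that the coalition can do nothing beyond choosing its inputs and learning its outputs. In particular, it cannot cause an abort. For semi-honest parties a mixed round is just a shuffle round, so Theorem~\ref{thm:main} contains the main theorem of~\cite{BHNS20} (Theorem 3.4 there). It keeps the number of rounds and the threshold, both of which are optimal, and it keeps polynomial efficiency, although our polynomial is much larger. We treat the channel as the ideal functionality of~\cite{BHNS20}: it accepts $\ell$ anonymous messages from each party, and it releases nothing before the round is over. Our proof uses both properties.

\medskip\noindent{\bf One-round verifiable secret sharing.}
In Section~\ref{sec:vss} we divide the shuffle into $N$ mailboxes. Each party runs $c$ anonymous agents, where $nc\ll N$, and each agent fills a random mailbox with noise. An envelope sent to a mailbox is public unless the mailbox is filled, in which case only its agent can read it. Noise takes almost the entire message quota. Hence the coalition can close at most $tc$ mailboxes, whereas the honest parties close about $(n-t)c$.

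A dealer sends one share to each mailbox, with redundancy between these two numbers. Almost all shares become public and the dealer cannot predict the exceptions, so everybody can check the sharing at once. Furthermore, the coalition does not know which agents belong to which party. A share that it forges in the second round is therefore refuted by some agent of \emph{every} honest party.

\medskip\noindent{\bf Multiplication without further interaction.}
By~\cite{ABT18}, it suffices to evaluate a quadratic map on the shared inputs. Our sharings have degree close to $N$, which would normally rule out multiplication. However, at a public share the derivative of a product is linear in the secrets, so such a share counts twice in interpolation. For a closed mailbox, the agent shares random pads and their products, and the shuffle publishes the sums of shares and pads. The parties can then do the agent's multiplication even if it is corrupt and silent. A closed mailbox with no valid pads almost always belongs to the coalition, and its shares are simply revealed.

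\medskip\noindent{\bf Possibility and impossibility for weaker channels.}
In Section~\ref{sec:weaker} we consider protocols in which each round is either entirely anonymous or entirely public. Two such rounds suffice for \emph{fair} computation of every functionality against a malicious minority, but not for full security. We also show that full security is impossible, in any number of rounds, if a single corrupt party can exceed the message quota at will.

\subsection{Other related work}

One-round secure computation in the shuffle model has been studied through additive randomized encodings~\cite{HIKR23}. Bitansky, Erabelli, Garg, and Ishai~\cite{BEGI25} constructed statistically secure encodings for all functions, which protect the inputs from the evaluator. Encodings that tolerate colluding parties can be based on obfuscation~\cite{HIKR23,BF24}. In one round a coalition inevitably learns the output for all choices of its own inputs, so these results do not give full security.

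Over private channels, two information-theoretic rounds give security with abort against a malicious minority~\cite{ABT19,ACGJ19}; see~\cite{GJPR21} for the limits of two-round protocols. With a public-key infrastructure, two rounds give full computational security~\cite{GLS15}. Full statistical security for $t<n/2$ is due to Rabin and Ben-Or~\cite{RB89}, and the round-optimal protocol of~\cite{AKP23} is exponential in $n$. These works consider a different network and rushing adversaries, so their lower bounds do not conflict with Theorem~\ref{thm:main}.

We build on several known ideas. Our envelopes are the message transmission protocol of~\cite{BHNS20}, with information reconciliation~\cite{BBR88} added. Avoiding a jammer by random choices is the principle of uncoordinated frequency hopping~\cite{SPCC08}. Sharing with bivariate polynomials goes back to~\cite{BGW88}, and checking the views of random virtual parties to~\cite{IKOS07,IPS08}. Hiding who holds which verification data is the idea behind pseudosignatures~\cite{PW96}. Multiplication with pads is due to Beaver~\cite{Beaver91}, and derivatives were used to save interpolation points by Woodruff and Yekhanin~\cite{WY05}.

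\section{Preliminaries}

\subsection{The communication model}

There are $n$ parties $P_1,\dots,P_n$ and a finite message domain containing a blank $\bot$. In a \emph{shuffle round} each party submits $\ell$ messages, and all parties receive the multiset of submitted messages. In a \emph{public round} each party submits one message, and all parties receive these messages with the names of their senders. We call the model with these two kinds of rounds, which is that of~\cite{BHNS20}, the \emph{basic model}. A \emph{mixed round} performs one round of each kind simultaneously.

A malicious adversary is computationally unbounded and controls a coalition $\calC$ chosen in advance. In each round it chooses the messages of $\calC$ as an arbitrary function of the outputs of the earlier rounds. Thus it sends at most $\ell|\calC|$ anonymous messages in a round, and it cannot post a named message for an honest party.

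\subsection{Secure computation with malicious parties}

\begin{definition}[Full security and fairness]
In the ideal execution, a simulator that does not know the honest inputs gives inputs for $\calC$ to a trusted party. The trusted party evaluates $f$, gives the honest parties their outputs, and gives the simulator the outputs of $\calC$. The simulator then outputs a view.

A protocol computes $f$ with \emph{$\gamma$-full security} against $t$ parties if every adversary with $|\calC|\le t$ has a simulator such that, for all honest inputs, the joint distributions of the view and the honest outputs in the real and ideal executions are within statistical distance $\gamma$. It is \emph{$\gamma$-fair} if this holds when the simulator may send ``abort'' instead of inputs, in which case everybody, including the simulator, receives $\bot$.
\end{definition}

As in~\cite{BHNS20}, we do not restrict the running time of the simulator.

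\subsection{Quadratic encodings, summation, and hashing}

The first result we use is the multiparty randomized encoding of effective degree two. We state it with one public output; private outputs can be masked by pads included in the coins. Since its privacy is perfect, it holds for each fixing of the coalition's coins.

\begin{theorem}[\cite{ABT18}]\label{thm:ABT}
Let $f$ be a deterministic $n$-party function of formula size $s$. There are Boolean circuits $h_a,\Out_a$ for $a\in[n]$ and a map $Q:(\F_2^L)^n\to\F_2^{L'}$ of degree at most two, all of size $\poly(n,s)$, with the following properties. Write $u_a=h_a(x_a,\rho_a)$, where $\rho_a$ is a string of coins.
\begin{enumerate}
\item $\Out_a(Q(u),x_a,\rho_a)=f(x)$ for all $a,x,\rho$.
\item Let $|\calC|<n/2$, fix $(\rho_a)_{a\in\calC}$, and let the other coins be uniform. If $x,x'$ agree on $\calC$ and $f(x)=f(x')$, then $Q(u)$ has the same distribution under $x$ and under $x'$.
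\end{enumerate}
\end{theorem}

Let $\kappa$ be a security parameter and $\F=\mathrm{GF}(2^\kappa)$. We regard $Q$ as a quadratic map over $\F$.

\begin{theorem}[Summation~\cite{IKOS06}]\label{thm:sum}
There is $q=O(\kappa)$, with $q\ge\kappa$, for which the following holds. Split each of $\alpha,\beta\in\F$ into $q$ uniformly random summands. The multiset of the $2q$ summands is $2^{-\kappa}$-close to the one obtained from $0$ and $\alpha+\beta$.
\end{theorem}

\begin{theorem}[Leftover hash lemma~\cite{HILL99}]\label{thm:lhl}
Let $\alpha$ be uniform over a set of $2^m$ binary vectors, and let $H$ be an independent uniform binary matrix with at most $m-2\kappa$ rows. Then $(H,H\alpha)$ is $2^{-\kappa}$-close to uniform.
\end{theorem}

We also use Hoeffding's inequality~\cite{Hoeffding63}. The average of $m$ values in $[0,1]$, drawn independently or without replacement, exceeds its expectation by $\delta$ with probability at most $e^{-2m\delta^2}$.

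\section{Verifiable Secret Sharing in One Round}\label{sec:vss}

In this section we show how to share vectors in one mixed round, so that the sharings are publicly verified and linear functions of them can be opened in one public round. Here we prove that the sharings are binding and that the openings are correct. Privacy is proved for the entire protocol in Section~\ref{sec:privacy}.

Let $t=\lfloor(n-1)/2\rfloor$. Throughout Sections~\ref{sec:vss} and~\ref{sec:mpc} we fix an adversary with $|\calC|\le t$ and fix its coins, so \emph{its first-round messages are constants}. A quantity is \emph{negligible} if it is at most $\poly(n,s,\kappa)\cdot2^{-\kappa}$, for a polynomial independent of the adversary. All union bounds below are over polynomially many events. Set
\begin{gather*}
c=16n\kappa,\qquad A=nc,\qquad r=A/2+c/4,\qquad \eta=\frac1{8A},\qquad \theta=\frac1{4nA},\\
N=200n^2A^3q,\qquad d=N-r,\qquad D=L(d+1)(d+2)/2,\\
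m=8(\kappa^3+b)/\eta^2,\qquad R=16A\kappa m/\eta,\qquad \nu=3nNRDq/\eta,\qquad \ell=(1+3\eta)c\nu .
\end{gather*}
Here $b$ bounds the bit length of the envelopes defined below. It is polynomial in $n,s,\kappa,N$ and does not depend on $m,R,\nu,\ell$. We assume $2^\kappa>\max\{N,3D\}$, which holds once $\kappa$ is a large enough multiple of $\log(ns)$. The honest majority enters through the inequalities
\begin{equation}\label{eq:gap}
r-tc\ge 12n\kappa,\qquad (n-t)c-r\ge 4n\kappa,\qquad 2r>A .
\end{equation}

\subsection{Sending envelopes in the presence of jamming}

Fix a set $V$ of $N$ nonzero elements of $\F$, called \emph{mailboxes}. Each mailbox has $\nu$ cells. A \emph{card} is an anonymous message $(w,i,\beta)$, and we say that it puts the value $\beta\in\F$ in cell $i$ of mailbox $w$. A sender puts random values in a few random cells. It publishes one hash that lets a reader identify these values, and uses another hash as a one-time pad. See Figure~\ref{fig:mail}. Every honest party and every honest agent acts as a sender exactly once.

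\protocol{Mailboxes}{Sending one envelope to each mailbox.}{fig:mail}{
\begin{enumerate}
\item Each party runs $c$ \emph{agents}, which have independent coins and use neither the party's name nor its input. An agent draws a uniform \emph{position} $(v,j)\in V\times[R]$ and puts a uniform value in every cell of $v$. These $\nu$ cards are its \emph{noise}. (The index $j$ is used in Section~\ref{sec:mpc}.)
\item A sender has envelopes $\env_w\in\{0,1\}^b$ for $w\in V$. Independently for each $w$, it draws a uniform set $I_w$ of $m$ cells, a uniform $\alpha\in\F^{I_w}\cong\F_2^{\kappa m}$, and uniform binary matrices $H_1,H_2$ with $(1-\eta/2)m+\kappa$ and $b$ rows. It puts $\alpha_i$ in cell $i$ of $w$ for every $i\in I_w$, and writes $(I_w,H_1,H_2,H_1\alpha,H_2\alpha\oplus\env_w)$ in its \emph{header}.
\item A party posts its header as its named message. An agent adds its position to its header and sends $R$ anonymous copies of it. Malformed headers, and anonymous headers with fewer than $R$ copies, are ignored.
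\end{enumerate}
{\bf Reading an envelope from a multiset of cards of $w$.} For $i\in I_w$, let $S_i=\F$ if another header lists cell $i$ of $w$. Otherwise let $S_i$ be the $\F_2$-affine span of the values in that cell. If exactly one $\alpha\in\prod_i S_i$ has the announced hash $H_1\alpha$, remove the pad $H_2\alpha$ and return the result. Otherwise return $0^b$.}

Reading amounts to solving a linear system. An honest header coincides with another header only with negligible probability, because it contains random matrices, and we disregard this event.

The \emph{bare} cards of a mailbox are all its cards except the noise of honest agents. Let $B$ be the set of mailboxes with more than $(1-\eta)\nu$ bare cards. For $w\notin B$, the \emph{content} of an envelope at $w$ is the result of reading it from the bare cards. A mailbox is \emph{open} if it has at most $(1-\eta)\nu$ cards in total, and \emph{closed} otherwise. Let $O$ be the set of open mailboxes. An honest agent \emph{holds} its mailbox if at most $(1-\eta)\nu$ cards remain there after it removes its own noise.

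Since an agent's noise has $\nu$ cards, $w$ is open exactly when $w\notin B$ and no honest agent is at $w$. It is held exactly when $w\notin B$ and a single honest agent is at $w$. So everybody can compute the contents at an open mailbox, and an agent can compute the contents at the mailbox it holds.

\begin{lemma}\label{lem:mail}
Protocol {\sc Mailboxes} has the following properties.
\begin{enumerate}
\item $|B|\le|\calC|c$. Consequently, at most $A$ mailboxes are closed.
\item The set $B$ and the contents of all corrupt envelopes are determined by the adversary's messages and the honest sets $I_w$. In particular, they do not depend on the positions of honest agents.
\item Except with negligible probability, every honest envelope outside $B$ has its intended content.
\item Suppose an honest agent is at $w$, and consider an honest sender's envelope at $w$. The pair $(H_1\alpha,H_2\alpha)$ is negligibly close to uniform given the multiset of all cards and all honest coins other than $\alpha$ and this agent's noise in $I_w$.
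\end{enumerate}
\end{lemma}

\begin{proof}
(1) Honest senders put a fixed number of cards, at most $(n+A)m\le\eta\nu$, in each mailbox. So every mailbox in $B$ receives more than $(1-2\eta)\nu$ corrupt cards, and
\[
|B|\le|\calC|c\cdot\frac{1+3\eta}{1-2\eta}\le|\calC|c(1+8\eta)<|\calC|c+1 .
\]
There are $(n-|\calC|)c$ honest agents, which gives the bound on closed mailboxes.

(2) The claim about $B$ follows from the first sentence of (1). Every bare honest card lies in a cell listed by an honest header. When a corrupt envelope is read, the values in such a cell are ignored.

(3) There are at most $n+n\ell/R\le n+2A\nu/R$ headers. Together they list at most $nm+\eta\nu/(8\kappa)\le\eta\nu/(4\kappa)$ cells of a mailbox. Fix an honest sender, a mailbox $w\notin B$, and the other headers. Give a cell weight $\kappa$ if another header lists it, and otherwise give it the minimum of $\kappa$ and its number of corrupt cards. The average weight is at most $1-\eta+\eta/4$. For $i\in I_w$, the space $S_i$ contains $\alpha_i$ and its dimension is at most the weight of $i$. By Hoeffding's inequality, $\dim\prod_iS_i\le(1-\eta/2)m$ except with probability $e^{-m\eta^2/(8\kappa^2)}\le2^{-\kappa}$. In that case, since $H_1$ is independent of this space, another of its points has the same hash as $\alpha$ with probability at most $2^{-\kappa}$.

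(4) Let $\beta_i$ be the agent's noise in cell $i$, and condition also on the unordered pairs $\{\alpha_i,\beta_i\}$ for $i\in I_w$. This fixes the multiset of cards. Except with probability $m2^{-\kappa}$ every pair has two distinct elements, and then $\alpha$ is uniform over $2^m$ vectors. The two matrices have at most $m-2\kappa$ rows together, so Theorem~\ref{thm:lhl} applies.
\end{proof}

From now on, polynomials may have vector coefficients and, unless stated otherwise, have degree at most $d$ in each variable. The \emph{row} of $E(X,Y)$ at $w$ is $E(w,Y)$. We call an object \emph{fixed} if it is determined before the positions of the honest agents are drawn. Our soundness arguments rest on the next claim.

\begin{claim}\label{clm:hit}
Each of the following fails with probability at most $2^{-\kappa}$.
\begin{enumerate}
\item[(a)] Given a fixed subset of $V\times[R]$ of density at most $1/(2A)$, fewer than $\kappa$ honest agents have positions in it.
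\item[(b)] The mailboxes with two or more honest agents contain fewer than $2\kappa$ honest agents in total.
\item[(c)] Given $\kappa$ fixed disjoint subsets of $V\setminus B$, each of size at most two, one of them is contained in $O$.
\item[(d)] Given a fixed nonzero polynomial $E(X,Y)$, its row at some open mailbox is nonzero.
\end{enumerate}
\end{claim}

\begin{proof}
The failure probability in (a) is at most $\binom A\kappa(2A)^{-\kappa}\le2^{-\kappa}$. For (b), draw the positions one at a time. Each agent lands in an occupied mailbox with conditional probability at most $A/N\le1/(2A)$, so by the same bound fewer than $\kappa$ agents do so. If (c) fails, then $\kappa$ agents land in a fixed set of at most $2\kappa\le N/(2A)$ mailboxes, and we apply (a). In (d), at most $d$ rows of $E$ vanish. Hence at least $r-tc\ge\kappa$ rows outside $B$ are nonzero, and we apply (c).
\end{proof}

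\subsection{Sharing and public verification}

A \emph{format} specifies the length of a vector $z$ over $\F$, a set of homogeneous quadratic equations in $z$, and a linear map $\tau_w$ for each $w\in V$. A vector is \emph{legal} if $z_1=1$ and it satisfies the equations. A dealer should be bound to a legal $z$, and $\tau_o(z)$ should become public for every open $o$.

Bivariate polynomials enforce linear relations, so we first express legality by linear relations and by checks that involve only two mailboxes. View the equations of the format as linear equations in the matrix $z\otimes z$. Let $\Lambda$ be the linear space of all tuples
\[
y=\bigl(g(X),\,P(X,Y),\,(p_{w,w'})_{w,w'\in V},\,(\tilde p_{w,w'})_{w,w'\in V}\bigr)
\]
in which $g$ has values of the shape of $z$, the other entries have values of the shape of $z\otimes z$, the matrix $P(0,0)$ satisfies these linear equations, and $p_{w,w'}+\tilde p_{w,w'}=P(w,w')$ for all $w,w'$. Write $z=g(0)$ and define the linear maps
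\[
\pi_w(y)=\bigl(z_1,\ \tau_w(z),\ g(w),\ (p_{w,w'})_{w'\in V},\ (\tilde p_{w',w})_{w'\in V}\bigr).
\]
The protocol appears in Figure~\ref{fig:deal}. We call one run of it, identified by its header, a \emph{dealing}. Envelopes are written in fixed bases, so every content represents a row with coefficients in $\Lambda$ and a block of the right shape. Linear maps act on polynomials coefficient by coefficient.

Let $\Psi$ be a linear map on the spaces $\Lambda$ of one or more dealings. We say that a polynomial $E$ \emph{matches} $\Psi(F)$ if $E(o,Y)=\Psi(\row_o)(Y)$ for every $o\in O$. This is a public test: it uses only the open rows of these dealings.

\protocol{Deal}{Sharing a legal vector $z$.}{fig:deal}{
\begin{enumerate}
\item The dealer draws a uniform $g$ with $g(0)=z$ and sets $P=g(X)\otimes g(Y)$. It draws all $p_{w,w'}$ uniformly and sets $\tilde p_{w,w'}=P(w,w')-p_{w,w'}$. This defines $y\in\Lambda$.
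\item It draws a uniform symmetric polynomial $F(X,Y)$ with coefficients in $\Lambda$ and $F(0,0)=y$.
\item It sends to each mailbox $w$ the envelope consisting of the row $\row_w=F(w,Y)$ and the \emph{block} $\blk_w=\pi_w(F)$, which is a bivariate polynomial.
\end{enumerate}
{\bf Verification.} The dealing is \emph{valid} if its contents at open mailboxes pass three tests.
\begin{enumerate}
\item[T1.] $\row_o(o')=\row_{o'}(o)$ for all $o,o'\in O$.
\item[T2.] $\blk_o$ matches $\pi_o(F)$ for all $o\in O$.
\item[T3.] The values $\blk_o(0,0)$, read as $\pi_o(y)$, satisfy $z_1=1$ and $p_{o,o'}+\tilde p_{o,o'}=g(o)\otimes g(o')$ for all $o,o'\in O$.
\end{enumerate}}

Say that the rows at $w,w'\notin B$ \emph{conflict} if $\row_w(w')\ne\row_{w'}(w)$. A dealing is \emph{coherent} if it has no $\kappa$ disjoint conflicting pairs. In a coherent dealing, deleting the endpoints of a maximal set of disjoint conflicting pairs leaves more than $N-tc-2\kappa>d$ rows with no conflicts. These are rows of one symmetric polynomial $F$. Indeed, the polynomial interpolated from $d+1$ of them is symmetric on a $(d+1)\times(d+1)$ grid, and each remaining row agrees with the corresponding row of this polynomial at $d+1$ points.

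We make these choices canonically, call $F$ the polynomial of the dealing, and let $y=F(0,0)$. A row is \emph{true} if it is the corresponding row of $F$. Fewer than $2\kappa$ rows outside $B$ are false. By Lemma~\ref{lem:mail}(2), the coherence and the polynomial of a corrupt dealing are fixed.

\begin{lemma}\label{lem:deal}
Except with negligible probability, all honest dealings are valid, and every valid dealing is coherent and satisfies the following.
\begin{enumerate}
\item Every false row outside $B$ conflicts with an open row, and all open rows are true.
\item $\blk_o=\pi_o(F)$ for every $o\in O$.
\item In $y=F(0,0)$, the vector $z$ is legal and $P(0,0)=z\otimes z$.
\end{enumerate}
\end{lemma}

\begin{proof}
For honest dealings this follows from Lemma~\ref{lem:mail}(3). Consider a corrupt dealing. If it is not coherent, then by Claim~\ref{clm:hit}(c) some conflicting pair is open and T1 fails. So assume that it is coherent.

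A false row at $w$ differs from $F(w,Y)$ on at least $r$ points of $V$. It therefore conflicts with at least $r-tc-2\kappa\ge\kappa$ true rows outside $B$, and by Claim~\ref{clm:hit}(c) one of these is open. If T1 passes, then $w$ is not open. This proves (1). For (2), apply Claim~\ref{clm:hit}(d) to each nonzero $\blk_w-\pi_w(F)$ with $w\notin B$. If such a $w$ is open, then T2 fails.

For (3), suppose that $E=P-g(X)\otimes g(Y)$ is nonzero. At least $r-tc$ points $w\notin B$ have a nonzero row of $E$, and for each of them at least $r-tc$ points $w'\notin B$ have $E(w,w')\ne0$. By~\eqref{eq:gap} we can greedily choose $\kappa$ disjoint such sets $\{w,w'\}$. By Claim~\ref{clm:hit}(c) one of them is open, and then T3 fails. Hence a valid dealing has $P(0,0)=z\otimes z$, which satisfies the equations by the definition of $\Lambda$. Test T3 also gives $z_1=1$.
\end{proof}

\subsection{Opening linear functions}

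Let $\Psi$ be a linear map on at most $n+1$ valid dealings, chosen as a function of the output of the first round. Figure~\ref{fig:open} shows how the parties learn $\Psi(y)$. By Lemma~\ref{lem:deal}(3), this covers every linear function of the entries of $z$ and $z\otimes z$ in these dealings.

\protocol{Open}{Opening a linear function in one public round.}{fig:open}{
\begin{enumerate}
\item An agent is \emph{ready} if it holds a mailbox $w$ and, in each of the dealings involved, $\row_w$ conflicts with no open row. Each party publishes $(w,\Psi(\row_w))$ for each of its ready agents.
\item A party \emph{accepts} a published pair $(w,e(Y))$, with $w\in V$ and $\deg e\le d$, if $e(w')=\Psi(\row_{w'})(w)$ for every $w'$ that is open or held by one of its own ready agents.
\item It interpolates $\Psi(F)$ from the open and the accepted rows and outputs the constant term.
\end{enumerate}}

\begin{lemma}\label{lem:open}
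Except with negligible probability, every honest party outputs $\Psi(y)$.
\end{lemma}

\begin{proof}
Assume the conclusions of Lemma~\ref{lem:deal} and Claim~\ref{clm:hit}(b). An honest agent that holds a mailbox is then ready exactly when its rows in the dealings involved are true. The number of closed mailboxes not held by a ready honest agent is therefore at most
\[
tc+\kappa+2\kappa(n+1)\le r-7n\kappa .
\]
True rows of $\Psi(F)$ are always accepted, so every honest party has more than $d$ of them. It remains to show that no false row is accepted.

The honest agents are independent and identically distributed, and the output of the first round is symmetric in them. So are the events assumed above. We may therefore first generate the agents, then let the adversary choose its second-round messages, and only then divide the agents among the honest parties, uniformly and $c$ to each.

Consider a false pair $(w,e)$ that passes the checks at open mailboxes. It differs from the true row on at least $r$ points, all of them closed. At least $7n\kappa$ of these points are held by ready honest agents. A given honest party receives none of these agents with probability at most $(1-1/n)^{7n\kappa}\le2^{-\kappa}$, and otherwise it rejects the pair.
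\end{proof}

\section{A Two-Round Fully Secure MPC Protocol}\label{sec:mpc}

In this section we prove Theorem~\ref{thm:main}. We may assume that $f$ is deterministic and gives all parties the same output. In the general case, each party adds to its input a random string and a random pad. The coins of $f$ are the exclusive-or of the strings, and each party's output is published under its pad. This standard reduction preserves security and increases the formula size polynomially. Let $h_a,\Out_a,Q$ be given by Theorem~\ref{thm:ABT}.

\subsection{The protocol}

\noindent{\bf What is shared.}
Party $P_a$ draws coins $\rho_a$, a uniform polynomial $\varphi_a(X)$ with $\varphi_a(0)=u_a=h_a(x_a,\rho_a)$, and uniform masks $\mu_{a,v}\in\F^{L'}$ for $v\in V$. Its vector $z$ consists of $1$, all wire values of $h_a(x_a,\rho_a)$, the nonconstant coefficients of $\varphi_a$, and the masks. Write $h_a$ with NAND gates. The format has the equation $z_i^2=z_1z_i$ for each input wire $i$, and the equation $z_1z_k=z_1^2+z_iz_j$ for each gate with inputs $i,j$ and output $k$. Thus a legal vector describes an evaluation of $h_a$ on bits. We set $\tau_v(z)=\varphi_a(v)$.

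The vector of an agent consists of $1$ and uniform values $k_{a,i}\in\F^L$ for $a\in[n]$ and $i\in[N]$. Its format has no equations, and $\tau_v=0$.

Let $\mathcal P$ be the $D$-dimensional space of symmetric polynomials with coefficients in $\F^L$. Applying the linear map $y\mapsto\varphi_a(v)$ to the polynomial $F$ of $P_a$ gives an element $\Phi_{a,v}\in\mathcal P$. Applying $y\mapsto k_{a,i}$ to the polynomial of an anonymous dealing gives an element $\Gamma_{a,i}\in\mathcal P$. The map $y\mapsto(k_{a,i})_{a,i}$ is onto, so the $\Gamma_{a,i}$ of an honest agent are uniform and independent.

\medskip\noindent{\bf Publishing padded shares.}
For the agent at $v$ and every $a$, we want some sum $\Phi_{a,v}+\Gamma_{a,i}$ to become public. A sum computed at a predictable place is cheap to jam. We therefore use a grid of \emph{slots} $(a,v,i,j)$, with $i\in[N]$ and $j\in[R]$. The party uses a random line $i$, the agent shares the pads of a random column $j$, and the sum is taken where the two cross.

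Let $\Enc:\mathcal P\to\F^{3D}$ be a Reed--Solomon encoding. Let $\Dec$ return the element whose encoding is within Hamming distance $D$ of its argument, or $\bot$ if there is none. With the convention $\bot+K=\bot$, linearity gives
\begin{equation}\label{eq:lin}
\Dec(e+\Enc(K))=\Dec(e)+K .
\end{equation}
To \emph{deposit} $K$ in a slot, split each coordinate of $\Enc(K)$ into $q$ random summands and send each summand anonymously, labeled with the slot and the coordinate. These messages are not cards, and they do not affect which mailboxes are open. The \emph{value} of a set of messages in a slot is obtained by adding them in each coordinate and applying $\Dec$. The value $\bot$ matches nothing.

\medskip\noindent{\bf Interpolation.}
Let $\varphi=(\varphi_1,\dots,\varphi_n)$ and $\psi(X)=Q(\varphi(X))$, and let a dot denote the formal derivative. A polynomial that vanishes on $V$, and whose derivative vanishes on $O$, has at least $N+|O|\ge2N-A>2d$ roots counted with multiplicity. Hence there are coefficients $\lambda_v,\bar\lambda_o$, computable from $O$, such that every polynomial $\psi$ of degree at most $2d$ satisfies
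\begin{equation}\label{eq:hermite}
\psi(0)=\sum_{v\in V}\lambda_v\psi(v)+\sum_{o\in O}\bar\lambda_o\dot\psi(o).
\end{equation}
For $o\in O$ the value $\varphi(o)$ appears in the blocks at $o$. So $\psi(o)$ is public, and by the chain rule $\dot\psi(o)$ is a public linear function of $\dot\varphi(o)$.

\protocol{FullMPCinShuffle}{A two-round protocol with guaranteed output delivery.}{fig:mpc}{
{\bf Round 1 (mixed).} All parties and agents run {\sc Deal} on their vectors. In addition:
\begin{enumerate}
\item For each $v\in V$, party $P_a$ draws a uniform line $i_a(v)\in[N]$, writes it in its header, and deposits $\Phi_{a,v}$ in slot $(a,v,i_a(v),j)$ for every $j\in[R]$.
\item An agent at position $(v,j^*)$ deposits a pad $K_{a,i,j}$ in slot $(a,v,i,j)$ for all $a,i,j$. Here $K_{a,i,j^*}=\Gamma_{a,i}$, and the other pads are uniform and independent in $\mathcal P$.
\end{enumerate}
{\bf Public computation.} Let $M_{a,v,j}$ be the value of all messages in slot $(a,v,i_a(v),j)$.
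\begin{enumerate}
\item[3.] $P_a$ is \emph{qualified} if its dealing is valid and $M_{a,o,j}$ matches $\Phi_{a,o}$ for all but at most $\theta NR$ pairs $(o,j)\in O\times[R]$. For an unqualified party, take $x_a$, $\rho_a$ and the masks to be zero, and $\varphi_a$ to be the constant $h_a(0,0)$.
\item[4.] A valid anonymous dealing with position $(v,j)$, where $v$ is closed, is a \emph{certificate} for $v$ if $M_{a,v,j}$ matches $\Phi_{a,v}+\Gamma_{a,i_a(v)}$ for every qualified $P_a$. If $v$ has a certificate it is \emph{certified}, and the lexicographically first certificate is used.
\end{enumerate}
{\bf Round 2 (public).} The parties run {\sc Open} in parallel on the following values.
\begin{enumerate}
\item[5.] For each closed $v$ that is not certified: $\varphi(v)$.
\item[6.] For each certified $v$: $s_v=\lambda_vQ(\varphi(v))+\sum_a\mu_{a,v}$, where for qualified $P_a$ the value $\varphi_a(v)$ is written as $M_{a,v,j}(0,0)-k_{a,i_a(v)}$ using the certificate.
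\item[7.] $s_0=\sum_{o\in O}\bar\lambda_o\dot\psi(o)-\sum_{v\text{ certified}}\sum_a\mu_{a,v}$.
\end{enumerate}
{\bf Output.} Party $P_a$ outputs $\Out_a(\sigma,x_a,\rho_a)$, where
\[
\sigma=s_0+\sum_{v\text{ certified}}s_v+\sum_{v\in V\text{ not certified}}\lambda_vQ(\varphi(v)).
\]}

\medskip
The protocol is given in Figure~\ref{fig:mpc}. The expression in Step~6 is linear in the masks and in the matrix $z\otimes z$ of the certificate, because $z_1=1$. So every opening is a linear map on at most $n+1$ dealings.

An agent sends $\nu$ noise cards, $Nm+R\le\eta\nu$ messages for its dealing, and $3nNRDq=\eta\nu$ messages to slots. A party itself sends at most $2\eta\nu$ more. The total is at most $\ell$, and it is padded to $\ell$ with blanks. All message lengths and computations are polynomial in $n,s,\kappa$.

\subsection{Correctness}

The \emph{layout} of an execution consists of the honest sets $I_w$, the honest lines $i_a(v)$, and the positions of the honest agents. It is independent of the inputs, and we think of the positions as drawn last. The layout determines $O$ and, by Lemma~\ref{lem:mail}(2), the contents of corrupt envelopes. At an open mailbox, the slots of a corrupt party contain only corrupt messages. So the layout determines which corrupt dealings are valid and which corrupt parties are qualified. Let $\calQ$ consist of the honest parties and the qualified corrupt parties.

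If $P_a$ is honest or its dealing is coherent, define
\[
\Delta_{a,v,j}=\bigl(\text{value of the messages in slot $(a,v,i_a(v),j)$ not sent by honest agents}\bigr)-\Phi_{a,v}.
\]
For honest $P_a$, by~\eqref{eq:lin} this is the value of the corrupt messages in the slot. So in both cases $\Delta_{a,v,j}$ is fixed, and it is determined by the layout. For the other parties put $\Delta_{a,v,j}=\bot$. Call $v$ \emph{good} if exactly one honest agent is at $v$, and its position $(v,j)$ has $\Delta_{a,v,j}=0$ for all $a\in\calQ$. The set $G$ of good mailboxes is determined by the layout.

\begin{lemma}\label{lem:cert}
Except with negligible probability, the following hold.
\begin{enumerate}
\item All honest parties are qualified, so the qualified set is $\calQ$.
\item $|G|\ge r$.
\item If $v$ is closed and has no honest agent, then a valid anonymous dealing with position $(v,j)$ is a certificate exactly when $\Gamma_{a,i_a(v)}=\Delta_{a,v,j}$ for all $a\in\calQ$.
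\item If $v$ has an honest agent, then it is certified exactly when $v\in G$, and its only certificate is then the dealing of that agent.
\end{enumerate}
In particular, every certificate satisfies $M_{a,v,j}=\Phi_{a,v}+\Gamma_{a,i_a(v)}$ for all $a\in\calQ$.
\end{lemma}

\begin{proof}
Assume the conclusions of Lemmas~\ref{lem:mail}(3) and~\ref{lem:deal}. Apply Claim~\ref{clm:hit}(d) to every nonzero polynomial $\Delta_{a,v,j}$, and to every nonzero polynomial $\Delta_{a,v,j}-\Gamma_{a,i_a(v)}$ in which $\Gamma$ comes from a coherent corrupt dealing. We may then assume that each of them has a nonzero open row. For $o\in O$ we have $M_{a,o,j}=\Phi_{a,o}+\Delta_{a,o,j}$. So, for a party with a valid dealing, Step~3 counts exactly the pairs $(o,j)$ with $\Delta_{a,o,j}\ne0$.

(1) For honest $P_a$, we have $\Delta_{a,v,j}\ne0$ only if the slot has more than $D$ corrupt messages. There are at most $t\ell/D\le A\nu/D$ such slots. Among the $N^2R$ slots of $P_a$, their fraction is at most $3Anq/(\eta N)\le\theta/2$. The $N$ lines $i_a(v)$ are uniform and independent. By Hoeffding's inequality they contain more than $\theta NR$ such slots with probability at most $e^{-N\theta^2/2}\le2^{-\kappa}$.

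(2) Let $J_a=\{(v,j):\Delta_{a,v,j}\ne0\}$, and let $J$ be the union of those $J_a$ that have size at most $2\theta NR$. The set $J$ is fixed and has density at most $2n\theta=1/(2A)$. If $P_a$ is qualified, then $|J_a|\le\theta NR+AR\le2\theta NR$, so $J_a\subseteq J$. Claim~\ref{clm:hit}(a,b) and~\eqref{eq:gap} now give $|G|\ge(n-t)c-3\kappa\ge r$.

(3) and (4) By~\eqref{eq:lin}, Step~4 tests whether
\[
\Delta_{a,v,j}+\bigl(\text{sum of the pads $K_{a,i_a(v),j}$ of the honest agents at $v$}\bigr)-\Gamma_{a,i_a(v)}
\]
is a polynomial whose open rows vanish. If $v$ has no honest agent, the dealing is corrupt and this expression is $\Delta_{a,v,j}-\Gamma_{a,i_a(v)}$. If the dealing belongs to the only honest agent at $v$, the expression is $\Delta_{a,v,j}$. In both cases the test passes exactly when the expression is zero. In every other case the expression contains the pad of an honest agent that did not make this dealing. Given the layout, that pad is uniform and independent of the other terms, so the test passes with probability at most $2^{-\kappa}$. At least one test is made, since $\calQ\ne\emptyset$.
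\end{proof}

For a qualified corrupt party, let $(x^*_a,\rho^*_a)$ be the input wires of its legal vector. For an unqualified party let them be zero. These \emph{extracted inputs and coins} are determined by the layout.

\begin{lemma}\label{lem:correct}
Except with negligible probability, every honest party outputs the value of $f$ on the honest inputs and the extracted inputs.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:deal}, every corrupt party has $\varphi_a(0)=h_a(x_a^*,\rho_a^*)$, and the values $\varphi(o)$ read from the blocks are correct. By Lemma~\ref{lem:cert}, the honest parties are qualified and the expression for $\varphi_a(v)$ in Step~6 is correct. By Lemma~\ref{lem:open}, all openings are correct. The masks cancel in $\sigma$, so~\eqref{eq:hermite} gives $\sigma=\psi(0)=Q(u)$. Now apply Theorem~\ref{thm:ABT}(1).
\end{proof}

\subsection{Privacy}\label{sec:privacy}

Call a layout \emph{regular} if $|G|\ge r$ and the conclusions of Lemma~\ref{lem:deal} hold for corrupt dealings. Given a regular layout and honest inputs and coins $\xi=(x_a,\rho_a)_{a\notin\calC}$, define the following experiment $\Exp(\xi)$. The first round is as in the protocol, with the given layout. The honest second-round messages are computed from the intended contents of honest envelopes, the qualified set $\calQ$, and the certificates described in Lemma~\ref{lem:cert}(3,4). The experiment outputs the multiset of honest anonymous messages and the honest named messages of both rounds. The adversary's view is a function of this output.

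By Lemmas~\ref{lem:mail}, \ref{lem:deal} and~\ref{lem:cert}, except with negligible probability a real execution has a regular layout and coincides with this experiment. Note that in the experiment the second-round messages do not depend on the values on honest cards, and they depend on the messages in a slot only through their sums.

\begin{lemma}\label{lem:private}
Fix a regular layout. Let $\xi$ and $\xi'$, together with the extracted inputs and coins, give vectors $u$ and $u'$ with $Q(u)=Q(u')$. Then $\Exp(\xi)$ and $\Exp(\xi')$ are negligibly close.
\end{lemma}

\begin{proof}
We first make two changes in both experiments. For every $v\in G$ and every honest header, replace the two strings $H_1\alpha$ and $H_2\alpha\oplus\env_v$ by uniform strings. By Lemma~\ref{lem:mail}(4), applied to one envelope at a time, the effect is negligible. Next, for every $v\in G$, honest $P_a$ and $j\in[R]$, let $P_a$ deposit $0$ in slot $(a,v,i_a(v),j)$, and let the agent at $v$ deposit $\Phi_{a,v}+K_{a,i_a(v),j}$ there. By Theorem~\ref{thm:sum}, applied to one coordinate at a time, the effect is again negligible.

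Let $W=V\setminus G$. After these changes, the output is a randomized function of the layout and of
\begin{enumerate}
\item[(i)] the honest envelopes at mailboxes in $W$,
\item[(ii)] the polynomials now deposited by honest parties and agents, and
\item[(iii)] the honest second-round messages.
\end{enumerate}
We show that these data have the same distribution under $\xi$ and $\xi'$, by giving a bijection between the honest random choices that preserves them.

\medskip\noindent\emph{The bijection.} Since $|W|\le d$, we can use the polynomials
\[
\omega(X)=\prod_{w\in W}(1-X/w),\qquad \Omega(X,Y)=\omega(X)\omega(Y).
\]
Note that $\omega(0)=1$ and that $\omega$ vanishes on $W$. For honest $P_a$ let $\delta_a=u'_a-u_a$, and choose one honest party $P_{a_0}$. Define new choices, marked by primes, in the following order. Anything not mentioned is unchanged.
\begin{enumerate}
\item For honest $P_a$, let $\varphi'_a=\varphi_a+\delta_a\omega$. Write $\psi'=Q(\varphi')$.
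\item For $v\in G$, let $\mu'_{a_0,v}=\mu_{a_0,v}-\lambda_v(\psi'(v)-\psi(v))$.
\item For the agent at position $(v,j^*)$ with $v\in G$, and for honest $P_a$, let $k'_{a,i_a(v)}=k_{a,i_a(v)}-\delta_a\omega(v)$. For $j\ne j^*$ let
\begin{equation}\label{eq:pad}
K'_{a,i_a(v),j}=K_{a,i_a(v),j}-\delta_a\omega(v)\Omega .
\end{equation}
Together with the wire values under $\xi'$, this defines a legal vector $z'$ for every honest dealing.
\item In every honest dealing, let $g'=g+(z'-z)\omega$ and $P'=g'(X)\otimes g'(Y)$. For $w\in G$ and all $w'$, add $P'(w,w')-P(w,w')$ to $p_{w,w'}$. Define $\tilde p'$ as in the protocol. This gives $y'\in\Lambda$.
\item In every honest dealing, let $F'=F+(y'-y)\Omega$.
\end{enumerate}
Each step shifts uniform choices by amounts that depend only on $\xi,\xi'$, the layout, and the choices treated in earlier steps. So the map is a bijection from the choices under $\xi$ to the choices under $\xi'$.

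\medskip\noindent\emph{Data (i).} Let $w\in W$. The row at $w$ is unchanged because $\Omega(w,Y)=0$. The entries $z_1$, $\tau_w(z)$, $g(w)$ and $p_{w,w'}$ are unchanged. The entry $\tilde p_{w',w}$ is unchanged for $w'\in G$ by Step~4, and for $w'\in W$ because $P'(w',w)=P(w',w)$. Hence $\pi_w(y'-y)=0$, and the block $\pi_w(F)$ is unchanged.

\medskip\noindent\emph{Data (ii).} Step~5 gives $\Phi'_{a,v}=\Phi_{a,v}+\delta_a\omega(v)\Omega$, which equals $\Phi_{a,v}$ for $v\in W$. Steps~3 and~5 show that~\eqref{eq:pad} holds also for $j=j^*$. So for $v\in G$ all sums $\Phi_{a,v}+K_{a,i_a(v),j}$ are unchanged. No other pad changes.

\medskip\noindent\emph{Data (iii).} The linear maps $\Psi$ that are opened depend only on the layout, the values $\varphi(o)$, and the values $M_{a,v,j}$. These are unchanged, by (i) and (ii) and since $O\subseteq W$. The ready agents are determined by the layout, and each of them publishes a row of $\Psi(F)$. By Step~5, this polynomial changes by $(\Psi(y')-\Psi(y))\Omega$. It is therefore enough to check that the opened values are unchanged.

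For a closed $v\in W$, the value $\varphi(v)$ and the masks are unchanged, and a certificate for $v$, if there is one, is corrupt and also unchanged. For $v\in G$, the term $\lambda_v\psi(v)$ in $s_v$ becomes $\lambda_v\psi'(v)$ by Step~3, and Step~2 cancels the difference. Finally, $\psi'$ and $\psi$ agree on $W$, so by~\eqref{eq:hermite} the change in $s_0$ is
\[
\sum_{o\in O}\bar\lambda_o\bigl(\dot\psi'(o)-\dot\psi(o)\bigr)+\sum_{v\in G}\lambda_v\bigl(\psi'(v)-\psi(v)\bigr)=\psi'(0)-\psi(0)=Q(u')-Q(u)=0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The simulator obtains the adversary's first-round messages and samples a layout. If the layout is not regular, which has negligible probability, it behaves arbitrarily. Otherwise it sends the extracted inputs to the trusted party and receives the value of $f$. It finds honest inputs that give this value together with the extracted inputs, and adds uniform coins to form $\xi'$. It then runs $\Exp(\xi')$ and outputs the resulting view of the adversary.

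By Lemma~\ref{lem:correct} and the discussion before Lemma~\ref{lem:private}, the real execution is negligibly close to the following one: sample a layout, generate the view from $\Exp(\xi)$ with the true honest inputs and uniform coins, and give the honest parties their ideal outputs. Condition on a regular layout. This fixes the ideal outputs and the extracted inputs and coins, and leaves the honest coins $\rho_a$ uniform. By Theorem~\ref{thm:ABT}(2), we can couple the coins in $\xi$ and $\xi'$ so that $Q(u)=Q(u')$ always holds. By Lemma~\ref{lem:private} the two views are then negligibly close.

The total error is $\poly(n,s,\kappa)2^{-\kappa}$, which is at most $\gamma$ for some $\kappa=O(\log(ns/\gamma))$. A randomized adversary is handled by first sampling its coins.
\end{proof}

\begin{remark}\
\begin{enumerate}
\item If the coalition follows the protocol, then Lemmas~\ref{lem:mail} and~\ref{lem:cert}, applied with no corruptions, show that the extracted inputs are its true inputs except with negligible probability. So the protocol is also secure in the semi-honest sense of~\cite{BHNS20}.
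\item One round is not enough, since a party can remove its own messages and evaluate $f$ again on other inputs (see~\cite[Section 5.1]{BHNS20}). The bound $t<n/2$ cannot be raised either. Two complementary coalitions each see the other's messages, so a protocol tolerating both would give an information-theoretic two-party protocol for AND, which is impossible (cf.~\cite{BGW88}).
\end{enumerate}
\end{remark}

\begin{corollary}
Every $(\varepsilon,\delta)$-differentially private mechanism in the curator model, with finite inputs and finitely many coins, has a two-round protocol as in Theorem~\ref{thm:main} with the following guarantees against a malicious minority. The adversary's view is $(\varepsilon,\delta+(e^\varepsilon+1)\gamma)$-differentially private in the honest inputs. The output is $\gamma$-close to that of the mechanism on the honest inputs and one input per corrupt party, chosen independently of the honest inputs.
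\end{corollary}

\begin{proof}
In the ideal execution the corrupt inputs are independent of the honest ones, and the view is a post-processing of the mechanism's output. On each of two neighboring inputs, the real execution is $\gamma$-close to the ideal one.
\end{proof}

\section{Possibility and Impossibility for Weaker Channels}\label{sec:weaker}

In this section we examine the role of the named messages and of the quota. We prove three theorems.

\begin{theorem}\label{thm:fair}
In the basic model, every finite functionality has a $\gamma$-fair protocol against $t<n/2$ malicious parties, with one shuffle round, one public round, and complexity $\poly(n,s,\log(1/\gamma))$.
\end{theorem}

\begin{theorem}\label{thm:names}
Let $n\ge5$. Suppose $P_1$ holds a bit $x$, $P_2$ holds bits $(y_0,y_1)$, and all parties should output $y_x$. For $\gamma<1/10$, no two-round protocol in the basic model computes this function with $\gamma$-full security against two parties.
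\end{theorem}

\begin{theorem}\label{thm:quota}
Let $n\ge4$, and suppose a corrupt party may send any number of anonymous messages. For $\gamma<1/10$, no protocol with a bounded number of mixed rounds gives all parties the AND of the bits of $P_1$ and $P_2$ with $\gamma$-full security against one party.
\end{theorem}

\subsection{Protocols without mixed rounds}

\begin{proof}[Proof of Theorem~\ref{thm:fair}]
Run Protocol {\sc FullMPCinShuffle}, except that each party sends its header through the shuffle as one additional message, tagged with its index. Unless each index tags exactly one message, all parties output $\bot$ after the first round.

Whether they abort is determined by the adversary's first-round messages. If they do not, then the adversary sent one tagged message for each corrupt index, none for an honest index, and at most $\ell|\calC|$ other messages. This is an execution of the original protocol, and we use its simulator.

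If they abort, the simulator sends ``abort'' and generates the honest first-round messages from all-zero inputs. The distribution of these messages depends neither on the adversary nor on the coefficients of $Q$, and Lemmas~\ref{lem:cert} and~\ref{lem:private} hold for every quadratic map. Applying them with $Q=0$ and a silent adversary shows that the honest first-round messages are negligibly close for any two choices of inputs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:names}]
Let $(y_0,y_1)$ be uniform. A simulator for a coalition not containing $P_2$ guesses both bits with probability at most $1/2$. We give a real adversary that succeeds with probability at least $1-4\gamma$. This implies $1-4\gamma\le1/2+\gamma$, that is, $\gamma\ge1/10$.

Suppose first that the first round is a shuffle. The adversary corrupts $P_1$ and $P_3$, runs two independent copies of the program of $P_1$ with inputs $0$ and $1$, and submits the first-round messages of both. In the second round it sends blanks and learns the honest messages. For each $x\in\{0,1\}$ it adds to them the second-round messages of copy $x$ and blanks for $P_3$, and computes the output of copy $x$. This is distributed as the output of an honest $P_1$ with input $x$ when only $P_3$ is corrupt and imitates $P_1$ in the first round. It therefore equals $y_x$ with probability at least $1-\gamma$.

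Suppose next that the first round is public. Security against $P_3$ on $(y_0,y_1)=(0,0)$ implies that the first messages of $P_1$ on inputs $0$ and $1$ are $2\gamma$-close, jointly with the public random string if there is one. The adversary corrupts $P_1$ and couples the two copies so that their first messages agree with probability at least $1-2\gamma$. It sends the message of copy $0$ and computes both outputs as before. When the messages agree, each computed output is that of an honest execution, which errs with probability at most $\gamma$. The adversary thus fails with probability at most $4\gamma$.
\end{proof}

\subsection{A shuffle without a quota}

\begin{proof}[Proof of Theorem~\ref{thm:quota}]
In each round, let $P_3$ send every element of the message domain an independent number of times, uniform in $[Z]$. As $Z\to\infty$, the execution comes within statistical distance $o(1)$ of one in which all honest anonymous messages are discarded. Let $p_{x_1x_2}$ be the distribution of the transcript $T$ in the latter execution.

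Now every honest message that affects $T$ is named. Hence $p_{x_1x_2}(T)$ is a function of $(T,x_1)$ times a function of $(T,x_2)$, and the output of $P_4$ is a randomized function of $T$ alone. The first fact gives
\[
\sum_T\sqrt{p_{00}(T)p_{11}(T)}=\sum_T\sqrt{p_{01}(T)p_{10}(T)} .
\]
For two distributions at statistical distance $\delta$, such a sum lies between $1-\delta$ and $\sqrt{1-\delta^2}$. By security against $P_3$, the distance between $p_{01}$ and $p_{10}$ is at most $2\gamma+o(1)$, so the right side exceeds $0.8$ for large $Z$. By the correctness of the output of $P_4$, the distance between $p_{00}$ and $p_{11}$ is at least $1-2\gamma-o(1)$, so the left side is below $0.6$. This is a contradiction.
\end{proof}

\end{document}
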